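# The Exponential-Time Complexity of the Shapley Value in Self-Join-Free Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value quantifies the contribution of a database fact to a query answer. For self-join-free Boolean conjunctive queries with safe negation, it is known to be computable in polynomial time if the query is hierarchical, and #P-hard otherwise. This criterion ignores which atoms are negated. We ask whether the hard queries are equally hard as a function of the number $N$ of facts, exogenous facts included. Under the Exponential Time Hypothesis (ETH), they are not. We give a syntactic condition under which the exact value is computable in time $2^{O(N^{1-\varepsilon})}$, where $\varepsilon>0$ depends on the query. Under ETH, every self-join-free query that fails the condition requires time $2^{N^{1-o(1)}}$. A hard query can meet the condition only if it has negation. Moreover, for every $d\ge1$ we exhibit a query whose optimal exponent of $N$ is, under ETH, exactly $1-2^{-d}$. The same results hold for query evaluation over tuple-independent probabilistic databases.

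## 1 Introduction

A common way to explain a query answer is to score the facts of the database by their contribution to it. Livshits et al. [17] proposed the Shapley value as such a score. The players are the *endogenous* facts, while the *exogenous* facts are always present. For a Boolean conjunctive query (CQ) without self-joins, they proved that the value is computable in polynomial time if the query is *hierarchical*, and is #P-hard otherwise. Reshef, Kimelfeld and Livshits [19] showed that the same criterion applies when atoms may be negated. Probabilistic databases behave alike, without negation [11] and with it [13]. Other scores for queries with negation have since been studied by Bienvenu et al. [4].

These dichotomies do not distinguish between the following two ways of asking whether some dish on the menu is unsuitable for some guest.

$$q_1() :\!- \ \mathit{Guest}(x),\ \mathit{Avoids}(x,y),\ \mathit{Dish}(y)$$

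$$q_2() :\!- \ \mathit{Guest}(x),\ \neg\mathit{Eats}(x,y),\ \mathit{Dish}(y)$$

Indeed, Reshef et al. derive the hardness of $q_2$ from that of $q_1$ by complementing the middle relation. This step can square the size of the database, and there is reason to suspect that the loss is inherent. The query $q_2$ is false only if the guests and dishes form a complete bipartite graph within *Eats*. With $N$ facts, one side of this graph has at most $\sqrt N$ vertices. We are led to ask: *for which hard queries can the exact Shapley value be computed in time $2^{O(N^{1-\varepsilon})}$?*

We answer this question, under ETH, for all self-join-free CQs with safe negation (Theorem 3.2). There are exactly two obstructions. One is a non-hierarchical triplet of atoms whose middle atom is positive, as in $q_1$. The other is a $\beta$-cycle in the hypergraph of the query. Either of them forces time $2^{N^{1-o(1)}}$. For every other query we give a deterministic algorithm that runs in time $2^{O(N^{1-\varepsilon})}$. Without negation, every non-hierarchical query has the first obstruction, so the intermediate class is due to negation alone.

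The square root of the example is only the first of infinitely many possibilities. We present queries whose optimal exponents, under ETH, are $1/2,\ 3/4,\ 7/8$, and so on (Theorem 5.1). In particular, no single $\varepsilon$ serves the whole class.

The relevance of $\beta$-acyclicity to negation is known from ordinary query evaluation, where it governs near-linear time [6, 9, 22]; see [14] for recent extensions. We use the variable elimination of that line of work. It yields a small circuit for the query, but the treewidth of this circuit can be linear in $N$. Our main technical step identifies the facts responsible for the large width and shows that the query, as a polynomial in these facts, has low degree. They can then be removed by interpolation.

Earlier exponential lower bounds for probabilistic databases concern restricted kinds of algorithms [2]. For $q_1$, our lower bound is essentially the known exponential-time hardness of counting independent sets in bipartite graphs [5]. For $\beta$-cycles, we must pack a formula of size $n$ into a domain of about $\sqrt n$ values. A packing of this kind was found for list edge coloring by Kowalik and Socała [16]. Ours is based on permutation networks [3].

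After the preliminaries in Section 2, we state the classification and establish its lower bounds in Section 3. Section 4 presents the algorithm, and Section 5 the exact exponents. We conclude in Section 6. Two reductions are given in the Appendix.

## 2 Preliminaries

### Databases and Queries

A database $D=D_{\mathsf x}\cup D_{\mathsf n}$ is a finite set of facts, partitioned into exogenous and endogenous facts. Throughout, $N=|D|$. A *world* is a subset of $D$.

A CQ$^\neg$ is a Boolean conjunction of positive and negated atoms in which every variable occurs in a positive atom. All our queries are *self-join-free*, meaning that no relation symbol occurs twice. The query is fixed. Running times omit factors polynomial in the length of the input.

A *tuple over* a set $U$ of variables maps $U$ to constants. We write $t[V]$ for the restriction of $t$ to $V\subseteq U$, and say that $t$ *extends* $t[V]$. A fact that matches no atom has no effect on the query, and deleting it changes no other Shapley value. We therefore view each fact as a tuple over $\mathsf{Vars}(\alpha)$, labelled by its atom $\alpha$. The fact is *positive* or *negative* according to $\alpha$.

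An *assignment* $h$ is a tuple over $\mathsf{Vars}(q)$. It satisfies a positive (negated) atom $\alpha$ in a world $W$ if the $\alpha$-fact $h[\mathsf{Vars}(\alpha)]$ is (is not) in $W$. We write $W\models q$ if some assignment satisfies all atoms.

Let $A_x$ be the set of atoms that contain the variable $x$. A *non-hierarchical triplet* consists of atoms $\alpha_x\in A_x\setminus A_y$, $\alpha_{x,y}\in A_x\cap A_y$ and $\alpha_y\in A_y\setminus A_x$. A query without such a triplet is *hierarchical*.

A *$\beta$-cycle* consists of distinct variables $v_1,\dots,v_g$, with $g\ge3$, and atoms $\gamma_1,\dots,\gamma_g$ such that $\gamma_i$ contains $v_i$, $v_{i+1}$ and no other $v_j$ (indices modulo $g$). If $q$ has no $\beta$-cycle, then every nonempty set $V$ of variables has a *nest point* [7]. This is a variable $x\in V$ for which the sets $\mathsf{Vars}(\alpha)\cap V$, $\alpha\in A_x$, form a chain under inclusion.

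**Example 2.1.** Besides $q_1$ and $q_2$, we use two queries that ask whether a meeting can be scheduled.

$$q_3() :\!- \ \mathit{Staff}(x),\mathit{Room}(y),\mathit{Slot}(z),\neg\mathit{Barred}(x,y),\neg\mathit{Booked}(y,z)$$

$$q_4() :\!- \ \mathit{Staff}(x),\mathit{Room}(y),\mathit{Slot}(z),\neg\mathit{Barred}(x,y),\neg\mathit{Booked}(y,z),\neg\mathit{Busy}(z,x)$$

None of the four is hierarchical. Only $q_4$ has a $\beta$-cycle. ∎

### The Shapley Value

Add the endogenous facts to $D_{\mathsf x}$ in a uniformly random order. Then $\mathrm{Shapley}(D,q,f)$ is the expected change in the truth value of $q$ when $f$ is added.

In *probabilistic evaluation*, each fact $t$ is present independently with a given rational probability $p_t$, and we compute the probability of $q$. Let $\pi_b(p)$ be this probability when exogenous facts have probability $1$, the fact $f$ has probability $b\in\{0,1\}$, and the other facts have probability $p$. Owen's formula [18] states that

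$$\mathrm{Shapley}(D,q,f)=\int_0^1\big(\pi_1(p)-\pi_0(p)\big)\,dp. \tag{1}$$

The integrand is a polynomial of degree less than $N$. By interpolation, the Shapley value reduces to $O(N)$ probabilistic evaluations over the same facts (see also [12]).

### Circuits and ETH

Circuits have NOT gates and unbounded fan-in AND and OR gates. If the underlying graph has treewidth $w$, then the probability of the output under independent inputs is computable in time $2^{O(w)}$ times a polynomial [1, Corollary 4.3].

We use ETH through the following consequence [15, 21]. Satisfiability cannot be decided in time $2^{o(n)}$ for CNF formulas with $n$ variables, at most three literals per clause, and at most three occurrences per variable.

## 3 A Trichotomy

**Definition 3.1.** A non-hierarchical triplet is *positively joined* if its middle atom $\alpha_{x,y}$ is positive. A CQ$^\neg$ is *tame* if it has neither a positively joined triplet nor a $\beta$-cycle.

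Three consecutive atoms of a $\beta$-cycle form a non-hierarchical triplet, so hierarchical queries are tame.

**Theorem 3.2.** *Let $q$ be a CQ$^\neg$ without self-joins, and consider the computation of $\mathrm{Shapley}(D,q,f)$, given $D$ and $f$.*

1. *If $q$ is hierarchical, it is possible in polynomial time.*
2. *If $q$ is tame but not hierarchical, it is possible in time $2^{O(N^{1-\varepsilon})}$ for some $\varepsilon>0$ depending on $q$. Under ETH, it is impossible in time $2^{o(\sqrt N)}$.*
3. *If $q$ is not tame, then under ETH it is impossible in time $2^{o(N/\log^2N)}$. If $q$ has a positively joined triplet, this bound improves to $2^{o(N)}$.*

Part 1 is due to Reshef et al. [19]. Exhaustive enumeration takes time $2^{O(N)}$ for every query. As an illustration, $q_2$ and $q_3$ fall under Part 2, whereas $q_1$ and $q_4$ fall under Part 3. Of the four basic hard queries of [19], only $R(x),\neg S(x,y),T(y)$ is tame.

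The rest of this section proves the lower bounds. For a graph $G$, let $I(G)=\sum_S(-1)^{|S|}$, where $S$ ranges over the independent sets. This sum lets us treat all polarities at once.

**Lemma 3.3.** *Replacing an edge by a path of length four changes the sign of $I(G)$. Under ETH, $|I(G)|$ cannot be computed in time $2^{o(n)}$ for bipartite graphs with $n$ vertices and maximum degree at most five.*

*Proof.* The first claim is known (see [10]). Fix the choice on the old vertices and sum over the three new ones. The sum is $1-3+1=-1$ if neither endpoint of the edge is chosen, $1-2=-1$ if one is, and $1-1=0$ if both are.

For the second claim we use the graph of Roune and Sáenz-de-Cabezón [20]. Each variable of a formula gives a triangle, consisting of its two literals and a third vertex. Each clause gives a vertex adjacent to its literals. Fix an independent set of literals and sum over the remaining vertices, which are pairwise nonadjacent. The sum vanishes unless each of them has a chosen neighbor, that is, unless the literals form a satisfying assignment. All satisfying assignments contribute the same sign, so $|I(G)|$ is their number. For the formulas of Section 2, the graph has linear size and degree at most five. Replacing every edge by a path of length four makes it bipartite. ∎

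An endogenous fact is *active* in a world if it is positive and present, or negative and absent. A database *realizes* a graph if its endogenous facts are identified with the vertices so that, for all $E\subseteq D_{\mathsf n}$, we have $D_{\mathsf x}\cup E\models q$ exactly when two adjacent vertices are active. A *padding* of a graph $G$ with $\nu$ vertices is the disjoint union of $G$ and a matching with at least $2\nu+1$ edges.

**Lemma 3.4.** *If $D$ realizes a padding of $G$, then $I(G)$ is computable in polynomial time from $\nu+1$ Shapley values over databases of size at most $|D|$.*

*Proof.* Choose an endpoint of each matching edge. Among these are $\nu+1$ facts $f_0,\dots,f_\nu$ of the same polarity. We can freeze any fact as active or inactive by making it exogenous or deleting it.

For $0\le r\le\nu$, obtain $D_r$ as follows. Keep $f_0,\dots,f_r$ and the facts of $G$ endogenous. Freeze the partners of $f_0,\dots,f_r$ as active, and the rest of the matching as inactive. Then $f_0$ affects the answer exactly when $f_1,\dots,f_r$ are inactive and the active vertices of $G$ are independent.

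Let $c_j$ count the ways to choose $j$ present facts of $G$ so that the active vertices are independent. Let $P(p)=\sum_jc_jp^j(1-p)^{\nu-j}$. By (1),

$$|\mathrm{Shapley}(D_r,q,f_0)|=\int_0^1s^rP(p)\,dp,$$

where $s=1-p$ if the $f_i$ are positive, and $s=p$ otherwise. The powers $s^0,\dots,s^\nu$ span the polynomials of degree at most $\nu$, so these inner products determine $P$ through a nonsingular linear system. This gives the $c_j$.

Finally, let $\nu^-$ be the number of negative facts of $G$. With $j$ facts present, the number of active facts has the parity of $j+\nu^-$. Hence $I(G)=\sum_j(-1)^{j+\nu^-}c_j$. ∎

The next construction follows the reduction of [19] and keeps track of its size.

**Lemma 3.5.** *If $q$ is not hierarchical, then a bipartite graph with $O(n)$ vertices and edges can be realized with $O(n^2)$ facts. If $q$ has a positively joined triplet, then $O(n)$ facts suffice.*

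*Proof.* Fix a triplet, positively joined if possible, and let $V_0,V_1$ be the sides of the graph. Let $h_{ab}$ map $x$ to $a\in V_0$, $y$ to $b\in V_1$, and all other variables to a constant $\odot$. Let $J$ be the edge set if $\alpha_{x,y}$ is positive, and $V_0\times V_1$ otherwise. All facts are restrictions of the assignments $h_{ab}$.

- The atom $\alpha_x$ gets one endogenous fact for each $a$, and $\alpha_y$ gets one for each $b$.
- Every other positive atom gets the exogenous facts given by $(a,b)\in J$.
- If $\alpha_{x,y}$ is negated, it gets the exogenous facts given by the non-edges in $V_0\times V_1$.

The remaining relations are empty. Every variable occurs in a positive atom, so every satisfying assignment is some $h_{ab}$. In turn, $h_{ab}$ is satisfying exactly when $a$ and $b$ are adjacent and active. ∎

A $\beta$-cycle allows us to avoid most of the quadratic loss, even though its atoms are negated.

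**Lemma 3.6.** *Suppose that $q$ has a $\beta$-cycle and no positively joined triplet. Given a graph $G$ as in Lemma 3.3, we can construct in polynomial time a graph $G'$ with $I(G')=\pm I(G)$, and a database of size $O(n\log^2n)$ that realizes a padding of $G'$.*

The proof is in Appendix A. It represents vertices by *pairs* of values from a domain of size $O(\sqrt n\log n)$, over which complementing a binary relation is affordable.

Combining Lemmas 3.3 and 3.4 with the sizes $O(n^2)$, $O(n)$ and $O(n\log^2n)$ gives the three lower bounds of Theorem 3.2.

*Remarks.* It matters that $N$ counts all facts. The databases of Lemma 3.5 have only $O(n)$ endogenous facts, so under ETH no non-hierarchical query admits time $2^{o(|D_{\mathsf n}|)}$. Also, as in the first dichotomy of [19], every relation may contain facts of both kinds.

## 4 Algorithm for the Tame Queries

We fix a tame query $q$ with $k$ variables and $m$ atoms. By (1), the following theorem completes the proof of Theorem 3.2.

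**Theorem 4.1.** *For every tame CQ$^\neg$ without self-joins there is $\varepsilon>0$ such that probabilistic evaluation is possible in time $2^{O(N^{1-\varepsilon})}$.*

After ordering the variables, we proceed in three steps. We remove certain *scattered* facts by interpolation. We then group the remaining data into small classes. Finally, we build a circuit in which different classes interact only through a small set of gates.

### 4.1 Scopes

Choose $x_k,x_{k-1},\dots,x_1$ in this order. Let $x_i$ be a nest point of the variables not yet chosen, with $A_{x_i}$ inclusion-minimal among these nest points. A remaining variable $y$ with $A_y\subsetneq A_{x_i}$ would also be a nest point, so there is none. As $q$ has no positively joined triplet, we obtain:

$$\text{if } j<i \text{ and } x_j,x_i \text{ share a positive atom, then } A_{x_i}\subseteq A_{x_j}. \tag{2}$$

A *scope* is a set $\mathsf{Vars}(\alpha)\cap\{x_1,\dots,x_i\}$, where $\alpha$ is an atom and $0\le i\le k$. Its *level* is the index of its last variable, or $0$ if it is empty. Removing the last variable of a scope gives a scope. Let $c$ be the number of scopes.

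**Lemma 4.2.**

1. *The scopes of level $i\ge1$ form a chain. Its least member $P_i$ equals $\mathsf{Vars}(\alpha)\cap\{x_1,\dots,x_i\}$ for every positive $\alpha\in A_{x_i}$.*
2. *The intersection of two scopes is a scope.*
3. *Every nonempty scope contained in $P_i$ is some $P_j$, and is an initial segment of $P_i$.*

*Proof.* The chain property holds because $x_i$ is a nest point of $\{x_1,\dots,x_i\}$. The description of $P_i$ follows from (2).

If $x_i$ is the last common variable of two scopes, then cutting both at $x_i$ gives two scopes of level $i$. The intersection is the smaller one.

Finally, let $U\subseteq P_i$ have level $j\ge1$. A positive atom containing $x_i$ also contains $x_j$, so $P_j\subseteq U\subseteq P_i\cap\{x_1,\dots,x_j\}=P_j$. ∎

A scope $U\ne P_i$ of level $i\ge1$ is *composite*. For such a scope, let $U^\circ$ be its predecessor in the chain of level $i$, and define

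$$U^-=U\setminus\{x_i\},\qquad U^*=U^-\cap U^\circ .$$

Every scope properly contained in $U$ is contained in $U^-$ or in $U^\circ$. Every atom that contains all of $U$ is negated.

The next lemma generalizes the complete bipartite graph of the Introduction.

**Lemma 4.3.** *Let $W\not\models q$ and let $U$ be composite. Let $h,h'$ be assignments that agree on $U^*$ and satisfy, in $W$, every atom that does not contain all of $U$. Then some fact of $W$ extends both $h[U^-]$ and $h'[U^\circ]$.*

*Proof.* Let $i$ be the level of $U$. Form a graph on the variables outside $U^*$, joining two variables if they share an atom that does not contain $U$. Let $C$ be the component of $x_i$.

We claim that $C$ has no variable earlier than $x_i$. Otherwise, take a shortest path from $x_i$ to such a variable. If the path has inner vertices, they are later than $x_i$; let $x_j$ be the latest. The atoms of its two incident edges have comparable scopes of level $j$. One of them therefore contains both neighbors of $x_j$, which shortens the path. So the path is a single edge. The atom of this edge does not contain $U$, so its scope of level $i$ lies within $U^\circ$. The earlier endpoint is then in $U^*$, a contradiction.

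Let $h''$ agree with $h'$ on $C$ and with $h$ elsewhere. By the claim, it extends $h[U^-]$ and $h'[U^\circ]$. An atom that does not contain $U$ either avoids $C$ or has all its variables in $C\cup U^*$, so $h''$ satisfies it. Since $W\not\models q$, the assignment $h''$ violates an atom that contains $U$. This atom is negated, and the fact that causes the violation is the required one. ∎

### 4.2 Removing the Scattered Facts

Let $\delta=2^{-ck-2}$ and $\lambda=\lfloor N^\delta\rfloor$. We may assume that $\lambda\ge2$, since otherwise $N$ is bounded. For a tuple $s$, let $\deg(s)$ be the number of facts of $D$ that extend it. Degrees always refer to the input database. Over any fixed scope, they sum to at most $N$.

A fact $t$ is *scattered* if its variables include a composite scope $U$ with

$$\deg(t[U^*])>\lambda\cdot\deg(t[U^-])\cdot\deg(t[U^\circ]). \tag{3}$$

Let $B$ be the set of scattered facts. All of them are negative.

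**Example 4.4.** For $q_2$, the only composite scope is $\{x,y\}$. The fact $\mathit{Eats}(a,b)$ is scattered if $\deg(a)\deg(b)<N/\lambda$. If *Eats* is a large expander of bounded degree, then all its facts are scattered. Yet only a few of them can be needed together to falsify the query. ∎

**Lemma 4.5.** *Let $W\subseteq D\setminus B$, and let $Z\subseteq B$ be inclusion-minimal such that $W\cup Z\not\models q$. Then $|Z|\le cN/\lambda$.*

*Proof.* For each $t\in Z$, some assignment $h_t$ satisfies $q$ in $(W\cup Z)\setminus\{t\}$. It extends $t$, and in $W\cup Z$ it violates only the atom of $t$.

Fix a composite scope $U$ and a tuple $s$ over $U^*$. Let $Z'$ consist of the facts of $Z$ that satisfy (3) for $U$ and extend $s$. Suppose that they have $b\ge1$ distinct restrictions to $U^-$.

For $t,t'\in Z'$, Lemma 4.3 applied to $h_t$ and $h_{t'}$ gives a fact that extends $t[U^-]$ and $t'[U^\circ]$. Varying $t$ shows that $\deg(t'[U^\circ])\ge b$. By (3),

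$$\deg(t'[U^-])<\frac{\deg(s)}{\lambda b}\quad\text{for every } t'\in Z'.$$

Summing over the $b$ restrictions gives $|Z'|\le\deg(s)/\lambda$. Summing over $s$ and $U$ proves the lemma. ∎

Let $r=mcN/\lambda$. For $Y\subseteq B$, let $\varphi(Y)$ be the probability that $W\cup Y\not\models q$, where $W$ is the random subset of $D\setminus B$.

**Lemma 4.6.** *The probability that $q$ is false equals*

$$\sum_{Z\subseteq B,\ |Z|\le r}\ \prod_{t\in Z}p_t\ \sum_{Y\subseteq Z}(-1)^{|Z\setminus Y|}\,\varphi(Y). \tag{4}$$

*Proof.* Fix $W$, and let $F(Y)$ indicate that $W\cup Y\not\models q$. This function is a monotone CNF with clauses of size at most $m$. Indeed, each assignment satisfying $q$ in $W$ gives a clause that lists the facts of $B$ that would block it. By Lemma 4.5, the minimal satisfying sets of $F$ have size at most $cN/\lambda$.

We apply the standard bound on decision-tree depth by certificate sizes (see [8]). While the residual function is not constant, query all variables in one of its minimal satisfying sets. This set is contained in a minimal satisfying set of $F$, and it meets every clause not yet satisfied. After $m$ rounds, each clause is satisfied or fully queried. So $F$ has a decision tree of depth at most $r$, and its multilinear polynomial has degree at most $r$.

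By Möbius inversion, the coefficient of the monomial $Z$ is $\sum_{Y\subseteq Z}(-1)^{|Z\setminus Y|}F(Y)$. Taking expectations over $W$ and over the facts of $B$ gives (4). ∎

### 4.3 Keys

We next show that the restrictions of small degree of a non-scattered fact have a common part of small degree.

**Lemma 4.7.** *Let $t\in D\setminus B$. For scopes $U$ within the variables of $t$, put $w(U)=\log(\lambda\deg(t[U]))$. Then any two such scopes satisfy*

$$w(V\cap V')\le2^c\max\{w(V),w(V')\}.$$

*Proof.* Let $\mu>0$ be the maximum. Fewer than $c$ values of $w$ exceed $\mu$. Hence there is $\tau\in\{\mu,2\mu,\dots,2^{c-1}\mu\}$ such that no value lies in $(\tau,2\tau]$. Call $U$ *low* if $w(U)\le\tau$. A scope that contains a low scope is low.

Suppose that $U$ is composite and that $U^-$ and $U^\circ$ are low. Since (3) fails, $w(U^*)\le w(U^-)+w(U^\circ)\le2\tau$. Thus $U^*$ is low as well.

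We prove by induction on $|U|$ that every low scope $U$ has a *least* low subscope, that is, one contained in all the others. If $U$ is not composite, its subscopes form a chain by Lemma 4.2. If $U$ is composite, there are three cases.

- If neither $U^-$ nor $U^\circ$ is low, then $U$ is its own only low subscope.
- If exactly one is low, its least low subscope serves for $U$.
- If both are low, their least low subscopes both lie in $U^*$. Each therefore contains the other, and this common scope serves for $U$.

Apply this to the set of all variables of $t$. Its least low subscope lies in $V\cap V'$, so $V\cap V'$ is low. ∎

For the rest of this section, *restriction* means restriction to a scope. A tuple $s$ over a scope $U$ is *light* if

$$\log(\lambda\deg(s))\le2^{c(k-|U|)+1}\log\lambda .$$

A light tuple has degree at most $\lambda^{2^{ck+1}}\le\sqrt N$. Any other tuple has degree greater than $\lambda$.

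Suppose that $t\notin B$ and that $t[V]$ and $t[V']$ are light. Then $t[V\cap V']$ is light. This is trivial if $V$ and $V'$ are comparable. Otherwise, $V\cap V'$ is smaller than both, so its threshold is at least $2^c$ times theirs, and Lemma 4.7 applies.

Now fix $Y\subseteq B$ with $|Y|\le r$, and let $D_Y=(D\setminus B)\cup Y$. A *node* is the empty tuple or a restriction of a fact of $D_Y$. Its level is that of its scope. A node is *public* if it is empty, is a restriction of a fact of $Y$, or has no light restriction. The other nodes are *private*.

A private node is a restriction of a non-scattered fact. It therefore has a least light restriction, which we call its *key*. The definitions give the following properties.

- **(K1)** Restrictions of public nodes are public. There are at most $1+cr+cN/\lambda=O(N/\lambda)$ public nodes.
- **(K2)** A private restriction of a private node has the same key as that node.
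- **(K3)** At most $c\sqrt N$ nodes have any given key.

### 4.4 A Circuit of Small Treewidth

We assume that $D$ contains the fact of every variable-free positive atom, since otherwise $q$ is always false.

A tuple over $P_i$ is *admissible* if every positive atom containing $x_i$ has a fact in $D$ that extends it. Such a tuple is a node. An *$i$-context* is a node over $U\setminus\{x_i\}$, for some scope $U$ of level $i$.

For an $i$-context $u$, let $(u,a)$ be its extension by $x_i\mapsto a$. The constant $a$ is *admissible for $u$* if $(u,a)[P_i]$ is admissible. In this case, let $\mathrm{next}_i(u,a)$ be the largest node of level $i$ that is a restriction of $(u,a)$. It exists by Lemma 4.2.

The inputs of our circuit describe a world of $D_Y$. The gate $\mathrm{hit}(u)$ states that a negative fact with tuple $u$ is present, or that a positive fact of $D$ with tuple $u$ is absent. The other gates are:

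$$\begin{aligned}
\mathrm{dead}(u)&=\mathrm{hit}(u)\vee\bigvee\{\mathrm{all}_i(u): u\text{ is an $i$-context}\},\\
\mathrm{all}_i(u)&=\bigwedge\{\mathrm{blocked}(\mathrm{next}_i(u,a)): a\text{ is admissible for }u\},\\
\mathrm{blocked}(v)&=\bigvee\{\mathrm{dead}(v'): v'\text{ is a restriction of $v$ of the same level}\}.
\end{aligned}$$

The last disjunction includes $v'=v$. An $i$-context has level less than $i$, so the circuit is acyclic. It is a form of the nest-point elimination of [6, 22].

**Lemma 4.8.** *The empty node is dead if and only if the world violates $q$.*

*Proof.* Let $h$ be a satisfying assignment. Then every $h[P_i]$ is admissible, and no restriction of $h$ is hit. Suppose that some node $u$ restricting $h$ is dead, and take one of maximum level. Then $\mathrm{all}_i(u)$ holds for some $i$. Its conjunct for $a=h(x_i)$ gives a dead restriction of $h$ of the higher level $i$, a contradiction. In particular, the empty node is not dead.

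Conversely, suppose that the empty node is not dead. We define $h$ one variable at a time, keeping every $h[P_j]$ admissible and no restriction dead. Suppose that $h$ is defined on $x_1,\dots,x_{i-1}$. The scope $P_i\setminus\{x_i\}$ is empty or is some $P_j$, so some restriction of $h$ is an $i$-context. Let $u$ be the largest one.

Since $u$ is not dead, $\mathrm{next}_i(u,a)$ is unblocked for some admissible $a$. Set $h(x_i)=a$. Every node of level $i$ that restricts $h$ has the form $(u',a)$, where $u'$ is an $i$-context restricting $u$. It is thus a restriction of $\mathrm{next}_i(u,a)$, and is not dead.

In the end, $h$ maps each positive atom to a fact of $D$, and no restriction of $h$ is hit. So $h$ satisfies $q$. ∎

**Lemma 4.9.** *The circuit can be transformed in polynomial time into an equivalent one of treewidth $O(N/\lambda+\sqrt N)$.*

*Proof.* Attach each gate and each input to its node, so that every node carries $O(1)$ gates. We eliminate all wires between private nodes with different keys. By (K2), such a wire goes from $\mathrm{blocked}(v)$ to $\mathrm{all}_i(u)$, where $u$ and $v=\mathrm{next}_i(u,a)$ are private.

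Call a private node of level $i$ *remote* if its key involves $x_i$. If $v$ is not remote, its key is a light restriction of $u$ and so extends the key of $u$. The latter is then a light restriction of $v$, and the two keys coincide. It remains to handle the remote inputs of $\mathrm{all}_i(u)$. By (K1) and (K2):

$(\ast)$ If $(u',a)$ is a node of level $i$ and $u'$ is private, then neither $(u',a)$ nor any of its restrictions of level $i$ is remote.

If every $i$-context restricting $u$ is private, then by $(\ast)$ there are no remote inputs. Otherwise, let $u_0$ be the largest public one. The same constants are admissible for $u$ and $u_0$.

Write $\mathrm{next}_i(u,a)=(u',a)$, and note that $\mathrm{next}_i(u_0,a)$ is a restriction of it. If either of these nodes is remote, then $u'$ is public by $(\ast)$. Hence $u'$ restricts $u_0$, and the two nodes are equal. So $\mathrm{all}_i(u)$ and $\mathrm{all}_i(u_0)$ have *the same* remote inputs.

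For each public $i$-context $u_0$, attach to $u_0$ one new gate, the conjunction of the remote inputs of $\mathrm{all}_i(u_0)$. Use it in place of these inputs in each corresponding $\mathrm{all}_i(u)$. Every wire now has a public end or joins nodes with the same key. Take one bag for each key, containing the gates of its nodes and all public gates. By (K1) and (K3), this gives a decomposition of the claimed width. ∎

We summarize the procedure as follows.

> **Algorithm TameProb**
> 1. Compute the degrees and the set $B$ of scattered facts.
> 2. For every $Y\subseteq B$ with $|Y|\le r$, build the circuit of Lemma 4.9. Compute $\varphi(Y)$ from it, giving probability $1$ to the facts of $Y$.
> 3. Return one minus the sum (4).

*Proof of Theorem 4.1.* Correctness follows from Lemmas 4.6 and 4.8. The sum (4) has $N^{O(r)}$ terms, and each takes time $2^{O(N/\lambda+\sqrt N)}$. The total is $2^{O(N^{1-\delta}\log N)}$, so we can take $\varepsilon=\delta/2$. ∎

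## 5 Exact Exponents

Define the *exponent* of $q$ as the infimum of all $e\ge0$ such that the Shapley value is computable in time $2^{O(N^e)}$. Under ETH, the three classes of Theorem 3.2 have exponent $0$, exponent in $[1/2,1)$, and exponent $1$. We now determine the exponents of the queries

$$Q_d() :\!- \ R(x_1,\dots,x_d),\ T(y_1,\dots,y_d),\ \bigwedge_{i=1}^d\neg S_i(x_1,\dots,x_i,y_1,\dots,y_i).$$

For example, let $R$ list users by their position in an organization, let $T$ list files by their path, and let $S_i$ hold the permissions granted at depth $i$. Then $Q_d$ asks whether some user lacks access to some file.

The sets $A_{x_i}$ form a chain, and so do the sets $A_{y_i}$. This excludes positively joined triplets. It also excludes $\beta$-cycles, which need three pairwise incomparable sets. So $Q_d$ is tame. Note that $Q_1$ is $q_2$.

**Theorem 5.1.** *Let $d\ge1$ and $e_d=1-2^{-d}$. The Shapley value for $Q_d$ is computable in time $2^{O(N^{e_d}\log N)}$. Under ETH, it is not computable in time $2^{o(N^{e_d}/\log^2N)}$.*

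The lower bound is proved in Appendix B.

### 5.1 The Upper Bound

We again compute the probability of the query. The prefixes of the $R$-tuples form a *left* tree, and those of the $T$-tuples form a *right* tree. Fix an order on the children of each vertex. A vertex $u$ is *occupied*, written $\mathrm{occ}(u)$, if a leaf of its subtree is present in the world.

A *pair* consists of vertices $u,v$ of the same depth $i$ on opposite sides, written in either order. Let $S(u,v)$ be the input for the corresponding $S_i$-fact. It is false if $i=0$ or the fact is not in $D$. Define

$$\mathrm{ok}(u,v)=\neg S(u,v)\wedge\begin{cases}\mathrm{occ}(u)\wedge\mathrm{occ}(v)&\text{if } i=d,\\ \bigvee_{u',v'}\mathrm{ok}(u',v')&\text{if } i<d,\end{cases}$$

where $u'$ and $v'$ range over the children of $u$ and $v$. The query holds exactly when the pair of roots is ok. A pair of depth $i\ge1$ is *linked* if some fact of $S_i,\dots,S_d$ in $D$ extends it. For an unlinked pair, $\mathrm{ok}(u,v)=\mathrm{occ}(u)\wedge\mathrm{occ}(v)$.

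**Partitioning the worlds.** Let $N_u$ be the number of negative facts of $D$ that extend $u$, and let $r_u=\lfloor\sqrt{N_u}\rfloor+1$. Given a world, we define sets $C_0,\dots,C_d$ of vertices, where $C_0$ consists of the left root. For $u\in C_i$ with $i<d$, let $\Lambda(u)$ list the first $r_u$ occupied children of $u$, or all of them if there are fewer.

- If $|\Lambda(u)|<r_u$, call $u$ *thin* and let $M(u)=\Lambda(u)$.
- Otherwise, call $u$ *thick* and let $M(u)$ consist of the vertices linked to every member of $\Lambda(u)$.

Put $C_{i+1}=\bigcup_{u\in C_i}M(u)$. In both cases $|M(u)|\le\sqrt{N_u}$; in the thick case this follows from $r_u|M(u)|\le N_u$. The numbers $N_u$ at a given depth sum to at most $2N$, so the Cauchy–Schwarz inequality gives

$$|C_{i+1}|\le\sum_{u\in C_i}\sqrt{N_u}\le\sqrt{2N|C_i|}.$$

By induction, all three quantities are at most $(2N)^{1-2^{-(i+1)}}$, and hence at most $K=(2N)^{e_d}$.

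Call the family of lists $\Lambda(u)$ the *record* of the world. It has $O(K)$ lists of total length $O(K)$. We can thus enumerate all $N^{O(K)}$ candidate records, depth by depth. Every world has exactly one record, and having a given record is a conjunction of conditions $\mathrm{occ}(u')$ and $\neg\mathrm{occ}(u')$.

**A circuit for each record.** For every pair with $u\in C_i$, we define a gate $G(u,v)$ that equals $\mathrm{ok}(u,v)$ on the worlds with the given record. At depth $d$ we use the definition of ok. For thin $u$, let

$$G(u,v)=\neg S(u,v)\wedge\bigvee_{u'\in M(u),\ v'}G(u',v').$$

For thick $u$, let

$$G(u,v)=\neg S(u,v)\wedge\Big(\bigvee_{v'\notin M(u)}\mathrm{occ}(v')\ \vee\bigvee_{v'\in M(u)}H(u,v')\Big),\qquad H(u,v')=\bigvee_{u'}G(v',u').$$

As before, $u'$ and $v'$ range over children of $u$ and $v$. The thin case is correct because $M(u)$ contains all occupied children of $u$. The thick case is correct because every $v'\notin M(u)$ is unlinked to some occupied child of $u$.

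The output is the conjunction of the record conditions and the gate of the roots. Delete all gates that do not lead to the output. By induction on depth, at most one of $G(u,v)$ and $G(v,u)$ survives for each pair, since the surviving gate of the parent pair uses only one orientation. So each input $S(u,v)$ is used at most once.

**Treewidth.** Call the following $O(K)$ gates *global*: the output, the gates $H(u,v')$, and the gates $\mathrm{occ}(u)$ for $u\in C_d$. Place the other gates on the two trees. Vertex $v$ receives $\mathrm{occ}(v)$ and its negation, and its own input if it is a leaf. It also receives each surviving $G(u,v)$, with its $O(1)$ auxiliary gates and the input $S(u,v)$.

Each vertex receives $O(K)$ gates. A wire between non-global gates stays at one vertex or joins a vertex to its parent. Let the bag of $v$ contain the gates at $v$, the gates at its parent, and the global gates. Joining the two roots gives a tree decomposition of width $O(K)$.

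Summing the output probabilities over all records takes time $N^{O(K)}2^{O(K)}$, as claimed. ∎

### 5.2 Application to Probabilistic Databases

Both of our algorithms compute probabilities. Conversely, (1) transfers our lower bounds to probabilistic evaluation without increasing the number of facts. We obtain the following refinement, for CQ$^\neg$s, of the dichotomy of Fink and Olteanu [13].

**Corollary 5.2.** *The upper bounds and the ETH lower bounds of Theorems 3.2 and 5.1 also hold for the evaluation of the same queries over tuple-independent probabilistic databases with $N$ facts.*

The polynomial-time case is from [13].

## 6 Concluding Remarks

For self-join-free CQ$^\neg$s, the polarity of the atoms has no influence on whether the Shapley value is #P-hard. Under ETH, it does influence how hard the value is. We have characterized the queries of exponent less than one, and shown that they have infinitely many different exponents.

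Several questions remain. The $\varepsilon$ of our general algorithm is very small, and we have not determined the exponent of every tame query. Is it always rational, and is it computable? We also do not know whether the factor $\log^2N$ for $\beta$-cycles can be removed. Finally, our upper bounds remain valid when some relations are declared exogenous, as in the second dichotomy of [19], but our lower bounds need endogenous facts in particular relations. A classification for that setting is open.

## A Details for Section 3

We first bring the hard graphs into a regular form. A *network* is a graph whose vertices are arranged in $O(\log n)$ layers, numbered from $0$, with edges only between consecutive layers. Each vertex $u$ has an *address* $\mathrm{ad}(u)\in\{0,1\}^\kappa$, where $\kappa$ is even and $2^\kappa=\Theta(n)$. Addresses within a layer are distinct. Each vertex also has a *shift set* $\Delta(u)\subseteq\{0,1\}^\kappa$ of size at most eight. We require the following.

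- **(N1)** A vertex $u$ in layer $\ell$ and a vertex $v$ in layer $\ell+1$ are adjacent exactly when $\mathrm{ad}(u)\oplus\mathrm{ad}(v)\in\Delta(u)$.
- **(N2)** Each layer uses at most two shift sets. Their vectors vanish outside the *moving half* of the coordinates, which is the first half in even layers and the second half in odd layers.
- **(N3)** All neighbors of a vertex in the next layer have the same shift set.

**Lemma A.1.** *Given a bipartite graph $G$ with $n$ vertices and maximum degree at most five, we can construct in polynomial time a graph $G'$ with $I(G')=\pm I(G)$, and a network that is a padding of $G'$.*

*Proof.* Let $\kappa\ge6$ be the least even number with $2^{\kappa-3}\ge n$. Give the vertices of $G$ distinct addresses whose first three bits are zero. Let $V_0,V_1$ be the sides of $G$.

At each vertex, number the incident edges by distinct three-bit strings. The *source* of an edge is the address of its endpoint in $V_0$, with the first three bits replaced by the number of the edge there. Its *target* is defined likewise from $V_1$. Extend the map from sources to targets to a permutation $\pi$ of $\{0,1\}^\kappa$.

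By the rearrangeability of the Beneš network [3], every permutation of $\{0,1\}^\kappa$ is a composition of $2\kappa-1$ permutations, each of which can change only one fixed coordinate. They can be found in time polynomial in $2^\kappa$. By inserting identities, we write $\pi=\pi_{L-2}\circ\dots\circ\pi_1$ so that:

- $L=O(\kappa)$ and $L\equiv1\pmod 6$;
- $\pi_1$ is the identity;
- the coordinate that $\pi_\ell$ can change lies in the moving half of layer $\ell$.

Let $G'$ be obtained by replacing every edge of $G$ by a path of length $L$. Since $L\equiv1\pmod3$, Lemma 3.3 gives $I(G')=\pm I(G)$.

Put $V_0$ in layer $0$ and $V_1$ in layer $L$. The path of an edge has its source as its address in layer $1$. It then follows $\pi_1,\pi_2,\dots$, and reaches its target in layer $L-1$.

In layers $0$ and $L-1$, which are both even, the shift set consists of the eight vectors supported on the first three coordinates. In layer $\ell$ with $1\le\ell\le L-2$, let $\Delta(u)=\{\mathrm{ad}(u)\oplus\pi_\ell(\mathrm{ad}(u))\}$. In layer $L$, the shift set is empty. Conditions (N1) and (N2) hold by construction. Only vertices of layer $0$ can have several neighbors in the next layer, and all of layer $1$ has the shift set $\{0\}$. So (N3) holds.

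For the padding, append $2L+3$ pairs of layers, each layer using all addresses. The two layers of a pair have the shift sets $\{0\}$ and $\emptyset$, respectively. They add a matching of $(2L+3)2^\kappa$ edges, while $G'$ has at most $(L+1)2^\kappa$ vertices. ∎

*Proof of Lemma 3.6.* Take the network of Lemma A.1. We build an auxiliary graph $\Gamma$ whose triangles correspond to the edges of the network.

The vertices of $\Gamma$, called *points*, are the triples $(\ell,s,\Delta)$. Here $\ell$ is a layer number or the number following the last layer, $s\in\{0,1\}^{\kappa/2}$, and $\Delta$ is empty or is a shift set of layer $\ell$. There are $O(\sqrt n\log n)$ points.

For a vertex $u$ of layer $\ell$, let $\mathrm{mov}(u)$ be the moving half of its address, and $\mathrm{fix}(u)$ the other half. Let $\Delta^+(u)$ be the common shift set of its neighbors in layer $\ell+1$, or $\emptyset$ if there are none. The graph $\Gamma$ has two kinds of edges.

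- Each vertex $u$ of layer $\ell$ gives a *soft* edge between $(\ell,\mathrm{mov}(u),\Delta(u))$ and $(\ell+1,\mathrm{fix}(u),\Delta^+(u))$. Distinct vertices give distinct edges.
- A *hard* edge joins $(\ell,s,\Delta)$ and $(\ell+2,s',\Delta')$ whenever $s\oplus s'$ is the moving half of a vector of $\Delta$.

Every triangle has first components $\ell,\ell+1,\ell+2$. It consists of a hard edge and the soft edges of some $u$ in layer $\ell$ and $v$ in layer $\ell+1$. Such $u$ and $v$ lie in a common triangle exactly when

1. $\mathrm{fix}(u)=\mathrm{mov}(v)$;
2. $\mathrm{mov}(u)\oplus\mathrm{fix}(v)$ is the moving half of a vector of $\Delta(u)$; and
3. $\Delta^+(u)=\Delta(v)$.

The moving halves alternate, so by (N1) and (N2) the first two conditions say that $u$ and $v$ are adjacent. Adjacency implies the third condition by (N3). Hence two soft edges lie in a common triangle exactly when their vertices are adjacent.

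Now let $v_1,\dots,v_g$ and $\gamma_1,\dots,\gamma_g$ be the $\beta$-cycle. The sets $A_{v_i}$ are pairwise incomparable. Since there is no positively joined triplet, no positive atom contains two of the $v_i$. In particular, every $\gamma_i$ is negated.

For $j=1,2,3$, let $X_j$ be the set of points with $\ell\equiv j\pmod3$. Give $v_1$ the domain $X_1$, give $v_2$ the domain $X_2$, and give $v_3,\dots,v_g$ the domain $X_3$. All other variables have the domain $\{\odot\}$. Over these domains, define the database as follows.

- Each positive atom gets all possible facts, as exogenous facts.
- Each of $\gamma_3,\dots,\gamma_{g-1}$ gets an exogenous fact for every pair of distinct points.
- Each of $\gamma_1,\gamma_2,\gamma_g$ gets an exogenous fact for every nonadjacent pair of points, an endogenous fact for every soft edge, and no fact for a hard edge.

The other relations are empty. The database has $O(n\log^2n)$ facts. An assignment satisfies $q$ exactly when it respects the domains, gives $v_3,\dots,v_g$ the same value, and maps $v_1,v_2,v_3$ to a triangle whose two soft facts are absent, that is, active. Every triangle has one point in each $X_j$, so the database realizes the network. ∎

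## B Details for Section 5

We prove the lower bound of Theorem 5.1. Take the network of Lemma A.1, and define the real number $M$ by $M^{e_d}=2^\kappa$.

Cut each address into $d$ consecutive blocks, so that the first $i$ blocks have total length $\lceil(1-2^{-i})\log_2M\rceil$. Then block $i$ has $O(M^{2^{-i}})$ possible values. Represent a vertex by the tuple of its blocks, where the first component also records its layer and its shift set. Vertices of even layers become endogenous $R$-facts, and vertices of odd layers become endogenous $T$-facts.

Consider a prefix of an $R$-tuple and a prefix of a $T$-tuple, both of length $i\ge1$. They *match* if their layers are consecutive and the XOR of their address bits is an initial segment of a vector in the shift set recorded by the one in the lower layer. The two empty prefixes also match. A prefix matches only $O(1)$ others, as there are two neighboring layers, at most two shift sets in each, and at most eight vectors in a shift set.

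Let $S_i$ contain an exogenous fact for each pair of prefixes of length $i$ that do not match, but whose prefixes of length $i-1$ do. An $R$-tuple and a $T$-tuple avoid all the $S_i$ exactly when they match at every length. By (N1), this means that their vertices are adjacent. So the database realizes the network.

It remains to count the facts. There are $O(\sqrt M\log n)$ prefixes of length one, so $|S_1|=O(M\log^2n)$. For $i\ge2$, there are $O(M^{1-2^{-(i-1)}}\log n)$ matching pairs of length $i-1$. Each has $O(M^{2^{-(i-1)}})$ extensions, so $|S_i|=O(M\log n)$. The relations $R$ and $T$ have $O(n\log n)$ facts. Altogether,

$$N=O\big(n^{1/e_d}\log^2n\big).$$

By Lemma 3.4, an algorithm with running time $2^{o(N^{e_d}/\log^2N)}$ would compute $|I(G)|$ in time $2^{o(n)}$. By Lemma 3.3, this contradicts ETH. ∎
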